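# Counting and Sampling Cuts in Doubling Metrics at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counting version of the *k-Max-Cut* problem asks for the sum of $e^{\beta\cdot\mathrm{cut}}$ over all partitions of a weighted graph into $k$ parts of arbitrary sizes. The sampling version asks for a random partition with probability proportional to this weight. These are the partition function and the Gibbs distribution of an antiferromagnetic Ising or Potts model. We study complete graphs whose weights form a metric with bounded doubling constant, such as point sets of fixed dimension. For $k=2$ we present a fully polynomial randomized approximation scheme and a polynomial time approximate sampler, valid for every $\beta\ge0$ and arbitrary external fields. For fixed $k\ge3$ we obtain the same results in time that is also polynomial in the spread $\Delta$ of the metric. The algorithms rest on a bound that is uniform in the temperature. On $n$ points, the mean-field approximation gives the logarithm of the partition function to within $O(\log n)$ for $k=2$, which is tight, and to within $O(\log(n\Delta))$ for $k\ge3$. Approximate counting becomes NP-hard if we drop the doubling assumption, or if we keep it and require parts of equal size.

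## 1 Introduction

Dividing a set of objects into groups of mutually close objects is a basic task in clustering. In statistical applications one needs the whole distribution of good divisions, and not only the best one. Our problems consist of an integer $k\ge2$, a set $X$ of $n\ge2$ points with distances $d$ that satisfy the triangle inequality, and a real number $h_p(a)$, called a *field*, for every point $p$ and color $a\in\{1,\dots,k\}$. Distinct points may be at distance zero. A *partition* is any map $\sigma:X\to\{1,\dots,k\}$, and its *cost* is

$$H(\sigma)=\sum_{\{p,q\}:\ \sigma(p)=\sigma(q)}d(p,q)+\sum_p h_p(\sigma(p)).$$

When $h=0$, minimizing $H$ is the same as maximizing the weight of the cut. The *counting problem* is to estimate $Z=\sum_\sigma e^{-H(\sigma)}$. The *sampling problem* is to draw a partition from $\mu(\sigma)=e^{-H(\sigma)}/Z$. An inverse temperature $\beta\ge0$ is represented by multiplying $d$ and $h$ by $\beta$.

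Gonzalez and Murayama [8] studied cuts with parts of equal size for weights that satisfy the triangle inequality. They solved the one-dimensional case by interchange arguments, and asked what can be computed efficiently in the plane. Approximation schemes for metric Max-Cut are now known ([5], [13]), as are exact algorithms for tree metrics [12]. These results do not solve the counting problem, because an error proportional to the weight of the cut changes $e^{-H}$ by an unbounded factor.

For counting, Jerrum and Sinclair [11] treated the *ferromagnetic* Ising model at all temperatures. That model corresponds to Min-Cut. With fields of both signs it is already as hard as approximately counting independent sets in bipartite graphs [7]. The antiferromagnetic model is NP-hard to approximate at low temperature, even on graphs of bounded degree [19]. Efficient algorithms are known when the spectrum of the interaction matrix lies in a short interval [4], when only a few eigenvalues lie outside such an interval [14], and for certain models on graphs of low threshold rank [16]. A distance matrix in general has full rank, and more and more of its eigenvalues become large as the temperature falls. Likewise, the general error bounds for the mean-field approximation ([1], [3], [10]) grow with the norm or the rank of the matrix.

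We say that $d$ has *doubling constant* $\lambda$ if every subset of $X$ can be split into at most $\lambda$ parts of at most half its diameter. Point sets in a normed space of fixed dimension have bounded doubling constant. The *spread* $\Delta$ is the ratio of the largest distance to the smallest nonzero one, and is $1$ if all distances vanish. Scaling increases neither parameter. Throughout the paper $k$ and $\lambda$ are fixed, and all constants depend only on them. We write

$$N=n\ \text{ if }k=2,\qquad N=n\Delta\ \text{ if }k\ge3.$$

In this paper we show that the counting and sampling problems can be solved, up to error $\varepsilon$, at every temperature and for arbitrary fields. The running time is polynomial in $N$, in the input length, and in $1/\varepsilon$ for counting or $\log(1/\varepsilon)$ for sampling (Theorem 6). We are not aware of an earlier result of this kind, even for two colors, zero fields, and points in the Euclidean plane.

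We also bound the error of the mean-field approximation to $\ln Z$ by $O(\log N)$ (Theorem 3). For $k=2$ we give instances on a line that match the bound. The proof interchanges colors between two independent samples. Duplicating a spin system is a classical device [15]. The new point is that in a doubling metric it leaves room for only polynomially many essentially different partitions.

Unlike [8], we do not prescribe the sizes of the parts. Theorem 7 shows that this is necessary at our level of generality.

## 2 Near-Optimal Partitions

In this section we show that the partitions of nearly minimum cost fall into a small number of tight classes. Let $H^*$ be the minimum cost, and let $\mathcal N_\eta$ be the family of partitions of cost at most $H^*+\eta$.

For $u,v\in\mathbb R^X$ put $D(u,v)=\sum_{p,q}d(p,q)u_pv_q$ and $D(u)=D(u,u)$. We identify points and sets with their indicator vectors. A *median* of $U$ is a point $o\in U$ that minimizes $D(o,U)$, or any point if $U$ is empty. Averaging and the triangle inequality give

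$$|U|\,D(o,U)\le D(U)\ \text{ for a median }o,\qquad D(U)\le2|U|\,D(o,U)\ \text{ for every }o. \tag{1}$$

If $z\in\{0,\pm1\}^X$ has support $U$ and sum zero, then

$$|D(q,z)|=\Big|\sum_pz_p\big(d(p,q)-d(o,q)\big)\Big|\le D(o,U)\quad\text{for all }q,o\in X. \tag{2}$$

For a pair of partitions $\sigma,\tau$, let $z_a$ be the indicator of $\sigma^{-1}(a)$ minus that of $\tau^{-1}(a)$. Let $R_a=R_a(\sigma,\tau)$ be its support. For a set $I$ of colors define

$$R_I=\bigcup_{a\in I}R_a,\qquad W_I=\sum_{a\in I}D(R_a),\qquad Q_I=-\frac14\sum_{a\in I}D(z_a).$$

We omit $I$ when it contains all the colors.

An *interchange* on a set $T$ swaps $\sigma(p)$ and $\tau(p)$ for every $p\in T$. It does not change the sets $R_a$. Since $D(u)+D(v)=\frac12D(u+v)+\frac12D(u-v)$,

$$H(\sigma)+H(\tau)+Q(\sigma,\tau)\ \text{ is invariant under interchanges.} \tag{3}$$

Put $\kappa=1/(256k\lambda^{12})$.

**Lemma 1.** *For every pair of partitions and every nonempty $I$, there is an interchange on a subset of $R_I$ after which $Q_I\ge\kappa W_I$.*

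*Proof.* Assume $W_I>0$, and choose $a\in I$ such that $U=R_a$ has $D(U)\ge W_I/k$. Let $m=|U|$, let $o$ be a median of $U$, and write $M=D(o,U)=mr$. At least $m/2$ points of $U$ are within $2r$ of $o$. Halving their diameter six times gives a set $G\subseteq U$ of diameter at most $r/16$ and size $\theta m$, where $\theta\ge1/(2\lambda^6)$. For $f=\frac\theta4\mathbf 1_U$, the minimality of $M$ and (1) give

$$D(f,G)-D(f)-D(G)\ge\theta^2mM\Big(\frac14-\frac18-\frac1{16}\Big)\ge\frac{D(U)}{128\lambda^{12}}.$$

For $p\in R_I$ let $u_p=\pm(z_b(p))_{b\in I}$, with the sign chosen so that $u_p(a)=1$ when $p\in U$. The interchanges correspond to sign vectors $s$, and

$$Q_I(s)=-\frac14\sum_{p\ne q}d(p,q)\langle u_p,u_q\rangle s_ps_q .$$

This function is multilinear, so its maximum over signs equals its maximum over $[-1,1]^{R_I}$. For $p,q\in U$ we have $\langle u_p,u_q\rangle\in\{1,2\}$. Hence $s=f-\mathbf 1_G$ gives $Q_I(s)\ge\frac12(D(f,G)-D(f)-D(G))\ge\kappa W_I$. ∎

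No interchange can bring the sum of the two costs below $2H^*$. By (3) and Lemma 1,

$$\kappa W(\sigma,\tau)\le Q(\sigma,\tau)+2\eta\qquad\text{for }\sigma,\tau\in\mathcal N_\eta. \tag{4}$$

Let us now bound $Q$ from above by rounding points. For a nonempty $Y\subseteq X$, let $\pi(p)$ be the nearest point of $Y$ to $p$, with ties broken by a fixed rule. Put $\rho(p)=d(p,\pi(p))$. The fibers of $\pi$ are the *cells* of $Y$. Let $\bar z$ be the vector obtained by moving the mass of $z$ from each $p$ to $\pi(p)$. Define

$$d_Y(p,q)=d(p,q)-d(\pi(p),q)-d(p,\pi(q))+d(\pi(p),\pi(q)).$$

Then

$$D(z-\bar z)=\sum_{p,q}d_Y(p,q)z_pz_q,\qquad |d_Y(p,q)|\le2\min\{\rho(p),\rho(q)\}. \tag{5}$$

For $r>0$ and $0<\varepsilon<1$, an *$(o,r,\varepsilon)$-net* is a maximal set of points that contains $o$, lies within $r/\varepsilon$ of $o$, and has mutual distances greater than $\varepsilon r$. It can be built greedily, and its size is bounded in terms of $\lambda$ and $\varepsilon$.

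**Lemma 2.** *Let $Y$ be an $(o,r,\varepsilon)$-net. Let $z\in\{0,\pm1\}^X$ have support $U$, where $|U|\le m$ and $D(o,U)\le mr$. Then $|D(z-\bar z)|\le4\varepsilon m^2r$. If also $\|\bar z\|_1\le\varepsilon m$, then $|D(z)|\le8\varepsilon m^2r$.*

*Proof.* We have $\sum_{p\in U}\rho(p)\le mr$. All but at most $\varepsilon m$ points of $U$ have $\rho(p)\le\varepsilon r$. So the sum of $\min\{\rho(p),\rho(q)\}$ over $U\times U$ is at most $m^2\varepsilon r+\varepsilon m\cdot mr$, and (5) gives the first bound. For the second, use $|D(z-\bar z,\bar z)|\le\varepsilon m\cdot mr$ and $|D(\bar z)|\le(\varepsilon m)^2\cdot2r/\varepsilon$. ∎

The next lemma allows one net to serve a whole family. We write $A\oplus B$ for the symmetric difference.

**Lemma 3.** *Let $\mathcal A$ be a family of at least two subsets of $X$, with $D(A\oplus B)\le E$ for all $A,B\in\mathcal A$. Let $U_0=A_0\oplus B_0$ be a difference of maximum size $m$, and let $o$ be a median of $U_0$. Then $D(o,U_0)\le E/m$, and $D(o,A\oplus B)\le6E/m$ for all $A,B\in\mathcal A$.*

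*Proof.* The first bound is (1). Fix $A\in\mathcal A$. The sets $A\oplus A_0$ and $A\oplus B_0$ have the same part $P$ outside $U_0$, and they divide $U_0$ between them. So one of them is $P\cup T$, where $T\subseteq U_0$ and $|T|\ge m/2$. It follows that $|P|\le m/2$ and $D(P,T)\le E/2$. By the triangle inequality,

$$|T|\,D(o,P)\le D(P,T)+|P|\,D(o,T)\le E .$$

Therefore $D(o,A\oplus A_0)\le3E/m$. Finally, $A\oplus B\subseteq(A\oplus A_0)\cup(B\oplus A_0)$. ∎

**Lemma 4.** *A family of partitions in which every pair has $W_I\le E$ can be split into $O(1)$ classes, within each of which every pair has $Q_I\le\kappa E/4$.*

*Proof.* Assume $E>0$ and put $\varepsilon=\kappa/(48k)$. For each $a\in I$ consider the sets $A=\sigma^{-1}(a)$. Unless they all coincide, apply Lemma 3 to them and take an $(o,6E/m^2,\varepsilon)$-net $Y$. For each cell, record the sum of $\mathbf 1_A-\mathbf 1_{A_0}$ over the cell, rounded down to a multiple of $\varepsilon m/|Y|$.

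These sums lie in $[-m,m]$, so there are $O(1)$ possible records. Two partitions with the same records have $\|\bar z_a\|_1\le\varepsilon m$. By Lemma 2, $|D(z_a)|\le48\varepsilon E$ for every $a\in I$. ∎

Call the maximum of $W$ over the pairs of a family its *width*. By Lemma 4 and (4), a subfamily of $\mathcal N_\eta$ of width $E>8\eta/\kappa$ can be split into $O(1)$ classes of width at most $E/4+2\eta/\kappa\le E/2$. We call this operation *halving*.

**Theorem 1.** *For every $\eta>0$, the family $\mathcal N_\eta$ can be split into $(n\Delta)^{O(1)}$ classes of width at most $8\eta/\kappa$. Within a class, all partitions have the same number of points of each color.*

*Proof.* Split according to the sizes of the parts, and then halve repeatedly. The nonzero values of $W$ are within a factor $kn^2\Delta$ of each other, so $O(\log(n\Delta))$ rounds suffice. ∎

## 3 Two-Color Case

In this section we remove the spread from Theorem 1 when $k=2$. We identify a partition with its first part $A$. Then $W=2D(A\oplus B)$ and $Q=-\frac12D(\mathbf 1_A-\mathbf 1_B)$. Up to an additive constant, $H(A)=D(A)+\sum_{p\in A}b_p$ for suitable numbers $b_p$.

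Put $g_A(p)=2D(p,A)+b_p$. Adding a disjoint set $G$ to $A$ changes the cost by $\sum_{p\in G}g_A(p)+D(G)$. Removing a subset $G$ changes it by $-\sum_{p\in G}g_A(p)+D(G)$. In particular, every $A\in\mathcal N_\eta$ satisfies

$$g_A(p)\le\eta\ \text{ for }p\in A,\qquad g_A(p)\ge-\eta\ \text{ for }p\notin A. \tag{6}$$

**Lemma 5.** *Let $A,B\in\mathcal N_\eta$ and $U=A\oplus B$. Let $G$ be either disjoint from $A\cup B$ or contained in $A\cap B$. If $|g_A|,|g_B|\le\gamma$ on $G$, then*

$$D(U,G)\le D(U)+D(G)+\gamma|G|+2\eta .$$

*Proof.* We have $H(A\cap B)+H(A\cup B)=H(A)+H(B)+2D(A\setminus B,B\setminus A)$. So each of $A\cap B$ and $A\cup B$ costs at most $H^*+2\eta+D(U)$. Also

$$g_{A\cap B}=\tfrac12(g_A+g_B)-D(\cdot,U),\qquad g_{A\cup B}=\tfrac12(g_A+g_B)+D(\cdot,U).$$

In the first case add $G$ to $A\cap B$, and in the second remove it from $A\cup B$. The resulting cost is at least $H^*$, which gives the inequality. ∎

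Consider a family $\mathcal F\subseteq\mathcal N_\eta$ of sets of equal size. Let $E$ and $m$ be the maxima of $D(A\oplus B)$ and $|A\oplus B|$ over its pairs. Let $V$ be the union of all these differences, and let $v=|V|$. Call $\mathcal F$ *narrow* if $E\le4n^2\eta/\kappa$, and *wide* otherwise. For a wide family put $r=E/m^2$, so that $r>\eta$, and take $o$ and $U_0=A_0\oplus B_0$ from Lemma 3.

**Lemma 6.** *If $\mathcal F$ is wide and $x\ge64r$, then at most $9\lambda^4mr/x$ points of $V$ are at distance at least $x$ from $o$.*

*Proof.* By (2) and Lemma 3, $|g_A-g_B|\le12mr$ everywhere for $A,B\in\mathcal F$. A point of $V$ belongs to one member of $\mathcal F$ and is absent from another. So (6) gives $|g_A|\le13mr$ on $V$ for every $A\in\mathcal F$.

Split the points of $V\setminus U_0$ whose distance from $o$ is in $[x,2x)$ into $\lambda^4$ parts of diameter at most $x/4$. Split each part into two groups according to membership in $A_0$. Let $G$ consist of $t$ points of one group, where $1\le t\le m$. Lemma 5, applied to $A_0$ and $B_0$, gives

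$$tm(x-r)\le D(U_0,G)\le m^2r+tmx/4+15\,tmr .$$

Thus $t\le2mr/x<m$, and so the whole group has at most $2mr/x$ points. Summing over the groups and over $x,2x,4x,\dots$ gives at most $8\lambda^4mr/x$ points. The set $U_0$ contributes at most $mr/x$ more. ∎

**Theorem 2.** *For $k=2$, Theorem 1 holds with $n^{O(1)}$ classes.*

*Proof.* We show that a wide family can be split into $O(1)$ classes, each of which is narrow, or has $m'\le m/2$, or has $v'\le(1-c)v$. Here $c>0$ is a constant, and primes denote the parameters of the class.

This suffices. First split $\mathcal N_\eta$ by size. Neither $m$ nor $v$ increases in a subfamily, so after $O(\log n)$ rounds every class is narrow. Another $O(\log n)$ rounds of halving finish the proof.

*Case 1: $v\le70\lambda^4m$.* Put $\varepsilon=\kappa/20$ and $\delta=\varepsilon^2/(256\lambda^4)$. By repeated halving, split $\mathcal F$ into $O(1)$ classes that are narrow or have $E'\le\delta E$. Consider a wide class with $m'>m/2$. It has $r'\le4\delta r$. By Lemma 6, all but $\varepsilon m$ points of $V'$ are within $\varepsilon r$ of $o'$.

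Suppose that $v-v'\le\varepsilon m$. Then all but $2\varepsilon m$ points of $V$ are within $\varepsilon r$ of $o'$. At least half of $U_0$ is within $2r$ of $o$, so $d(o,o')\le3r$. Choose $A,B\in\mathcal F$ with $D(A\oplus B)=E$, and let $z=\mathbf 1_A-\mathbf 1_B$. Lemma 3 gives $D(o',A\oplus B)\le9mr$. Apply (5) with $Y=\{o'\}$, for which $\bar z=0$:

$$|D(z)|\le2(m^2\varepsilon r+2\varepsilon m\cdot9mr)=38\varepsilon E<3\kappa E .$$

But (4) gives $-D(z)\ge4\kappa E-4\eta\ge3\kappa E$, a contradiction. Hence $v'<v-\varepsilon m\le(1-\varepsilon/(70\lambda^4))v$.

*Case 2: $v>70\lambda^4m$.* Among the subsets of $V$ with at least $v/2$ points, choose one, $T$, of minimum diameter $s$. Sort $T$ by increasing $g_{A_0}$. Cut it into consecutive pieces $T_1,T_2,T_3$, each with at least $v/7>10m$ points.

The members of $\mathcal F$ that contain $T_1$ form one class. The remaining members that avoid $T_3$ form another. Both classes have $v'\le6v/7$. Let $\mathcal F_3$ be the rest.

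For $A\in\mathcal F_3$, (6) gives a point of $T_1$ where $g_A\ge-\eta$ and a point of $T_3$ where $g_A\le\eta$. The function $g_A-g_{A_0}$ is $2m$-Lipschitz. By the order of the pieces, $|g_A|\le2ms+\eta$ on $T_2$.

Now let $A,B\in\mathcal F_3$ and $U=A\oplus B$. There is a set $G$ of $4m$ points of $T_2\setminus U$ that lies inside $A\cap B$ or outside $A\cup B$. By (1), $D(U,G)\ge2D(U)$. Lemma 5 then gives

$$D(U)\le24m^2s+6m\eta .$$

By repeated halving, split $\mathcal F_3$ into $O(1)$ classes that are narrow or have $E'\le2^{-15}(24m^2s+6m\eta)$. Consider a wide class with $m'>m/2$. Since $E'>12m\eta$, it has $0<E'\le48\cdot2^{-15}m^2s$, and therefore $128r'<s$. By the choice of $s$, fewer than $v/2$ points of $V'$ are within $64r'$ of $o'$. By Lemma 6, at most $\lambda^4m<v/4$ points of $V'$ are farther away. Thus $v'\le3v/4$. ∎

## 4 Mean-Field Bound

Let us now consider the distribution $\mu$. For a product distribution $y$ on partitions, let $H(y)$ be its expected cost and $S(y)$ its entropy, in natural units. The *mean-field value* is

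$$\Phi=\max_y\,\big(S(y)-H(y)\big).$$

The same maximum over all distributions equals $\ln Z$, so $\Phi\le\ln Z$. In this section we establish a bound in the other direction.

**Theorem 3.** *For every instance with doubling constant $\lambda$, and for arbitrary fields,*

$$\Phi\le\ln Z\le\Phi+O(\log N).$$

The proof needs two lemmas. The first finds a family of substantial probability whose members differ very little.

**Lemma 7.** *There are a family $\mathcal G$ with $\mu(\mathcal G)\ge N^{-O(1)}$, a set $J$ of colors, points $o_b$ for $b\in J$, and a constant $B\ge1$, such that every pair in $\mathcal G$ satisfies*

*(i) $D(o_b,R_b)\le B$ for $b\in J$, and*

*(ii) $D(R_a)=O(\log N)$ for $a\notin J$.*

*Proof.* Let $\eta=n\ln k+1$. The partitions outside $\mathcal N_\eta$ have total probability at most $k^ne^{-\eta}=1/e$. By Theorems 1 and 2, there is a family $\mathcal G$ of probability at least $N^{-O(1)}$ and width $O(n)$, in which the size of each part is constant.

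Start with this family and $J=\emptyset$. The following step shrinks $\mathcal G$, preserves (i), and either adds a color to $J$ or establishes (ii). It is performed at most $k$ times, so the constants may grow from one step to the next.

Let $I\ne\emptyset$ be the complement of $J$. Call a pair *separated* if $W_I\ge1$ and $Q_I\ge\kappa W_I/2$. Lemma 4 splits a pairwise separated family into $O(1)$ classes in which the maximum of $W_I$ is halved. Starting inside $\mathcal G$, only singletons remain after $O(\log n)$ rounds. So a pairwise separated subfamily of $\mathcal G$ has at most $\omega=n^{O(1)}$ members.

Among $\omega+1$ independent samples from $\mu$ conditioned on $\mathcal G$, some two are therefore not separated. Hence two independent samples from $\mu$ both lie in $\mathcal G$ and are not separated with probability at least

$$e^{-t}:=\mu(\mathcal G)^2/(\omega+1)^2,\qquad\text{where }t=O(\log N).$$

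Call such a pair *bad* if, in addition,

$$\kappa W_I/2>(3kB+1)|R_I|+t+1 .$$

We show that bad pairs are unlikely. Group all ordered pairs into *blocks*, where a block consists of the $2^{|R_I|}$ pairs obtained from one pair by interchanges on subsets of $R_I$. By (3), the probabilities within a block are proportional to $e^{Q}$.

For a bad pair, the interchange of Lemma 1 increases $Q_I$ by at least $\kappa W_I/2$. For $b\in J$ it replaces $z_b$ by $z_b+w$, where $w$ is supported on $R_b\cap R_I$ and $|w_p|\le2$. The vector $z_b$ has sum zero, so (1), (2) and (i) give

$$|D(z_b+w)-D(z_b)|\le2|D(z_b,w)|+|D(w)|\le4B|R_I|+8B|R_I| .$$

Thus $Q_J$ decreases by at most $3kB|R_I|$, and $Q$ increases by more than $|R_I|+t+1$. A bad pair therefore has at most an $e^{-|R_I|-t-1}$ fraction of the probability of its block. All bad pairs together have probability at most $e^{-t-1}$.

Consequently there is a $\tau\in\mathcal G$ such that the partitions $\sigma\in\mathcal G$ with

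$$W_I(\sigma,\tau)=O\big(|R_I(\sigma,\tau)|+\log N\big) \tag{7}$$

have probability at least $e^{-t}/2$. Classify them by the size $m_a$ and a median $o_a$ of $R_a(\sigma,\tau)$, for every $a\in I$. There are $n^{O(1)}$ classes. Let the most probable one be the new $\mathcal G$. For its members we use the inclusion $R_a(\sigma,\sigma')\subseteq R_a(\sigma,\tau)\cup R_a(\sigma',\tau)$.

Let $a\in I$ maximize $m_a$, so that $|R_I(\sigma,\tau)|\le km_a$. If $m_a\ge\ln N$, then (1) and (7) give $D(o_a,R_a(\sigma,\tau))=O(1)$. We add $a$ to $J$ and increase $B$ as needed. Otherwise $W_I(\sigma,\tau)=O(\log N)$ for all $\sigma\in\mathcal G$. Then (1) gives

$$D(R_b(\sigma,\sigma'))\le4W_I(\sigma,\tau)+4W_I(\sigma',\tau)=O(\log N)$$

for every $b\in I$, which is (ii). ∎

**Lemma 8.** *Let $D(o,U)\le B$ and $\varepsilon>0$. There is a set $Y\ni o$, of size bounded in terms of $\lambda$, $B$ and $\varepsilon$, such that for every $x>0$ at most $\varepsilon/x$ points of $U$ have $\rho(p)\ge x$.*

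*Proof.* For each integer $j$ let $U_j=\{p\in U:2^{j-1}<d(p,o)\le2^j\}$. Then $\sum_j2^j|U_j|\le2B$. Call $j$ *heavy* if $2^j|U_j|>\varepsilon/4$. There are at most $8B/\varepsilon$ heavy indices. Split each heavy $U_j$ into a bounded number of parts of diameter at most $2^j\varepsilon/(4B)$. Let $Y$ consist of $o$ and one point from each part.

The sum of $\rho$ over the heavy sets is at most $\varepsilon/2$, so they contain at most $\varepsilon/(2x)$ points with $\rho\ge x$. The other sets contain at most $\sum_{2^j\ge x}2^{-j}\varepsilon/4\le\varepsilon/(2x)$ such points. ∎

*Proof of Theorem 3.* Take $\mathcal G$, $J$ and $B$ from Lemma 7, and define $\varepsilon$ by $2k^2\varepsilon B=(4e)^{-2}$. Fix $\tau_0\in\mathcal G$. For each $\sigma\in\mathcal G$ and $b\in J$, apply Lemma 8 to $o_b$ and $R_b(\sigma,\tau_0)$ to obtain a set $Y_b$. Classify the partitions by the sets $Y_b$ and by the number of points of color $b$ in each cell of $Y_b$. There are $n^{O(1)}$ classes, so one of them, $\mathcal G^*$, has probability at least $N^{-O(1)}$.

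Consider a pair in $\mathcal G^*$ and a color $b\in J$. We have $\bar z_b=0$ and $\sum_{p\in R_b}\rho(p)\le B$. Moreover, at most $2\varepsilon/x$ points of $R_b$ have $\rho\ge x$. By (5),

$$\sum_{p,q\in R_b}d_{Y_b}(p,q)^2\le8\sum_{p\in R_b}\rho(p)^2\,\big|\{q\in R_b:\rho(q)\ge\rho(p)\}\big|\le16\varepsilon B .$$

Call an arbitrary pair of partitions *good* if $\sum_{p,q\in R_b}d_{Y_b}(p,q)^2\le16\varepsilon B$ for every $b\in J$. This property is invariant under interchanges. Put

$$\tilde Q=-\frac14\sum_{b\in J}\sum_{p\ne q}d_{Y_b}(p,q)z_b(p)z_b(q)$$

for good pairs, and $\tilde Q=0$ for the others. All pairs in $\mathcal G^*$ are good. Since $d_Y(p,p)=-2\rho(p)$, (5) and Lemma 7 show that they satisfy

$$Q\le\tilde Q+kB/2+O(\log N). \tag{8}$$

Let $\nu$ be $\mu$ conditioned on $\mathcal G^*$, and let $y$ be the product of its marginals. The relative entropy of $\nu$ with respect to $y$ is $K=S(y)-S(\nu)$. Expanding the quadratic part of $H$ about its mean gives $\mathbb E_\nu H=H(y)-\mathbb E_{\nu\otimes\nu}Q$. Therefore

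$$\ln Z+\ln\mu(\mathcal G^*)=S(\nu)-\mathbb E_\nu H\le\Phi+\mathbb E_{\nu\otimes\nu}Q-K. \tag{9}$$

It remains to bound $\mathbb E_{\nu\otimes\nu}\tilde Q$. Draw a pair from $y\otimes y$, and condition on the unordered pair of colors at every point. The orders are then independent uniform signs $s_p$. We have $\tilde Q=\sum_{p\ne q}c_{pq}s_ps_q$ for a symmetric matrix $c$ of Frobenius norm at most $k\sqrt{\varepsilon B}$. Thus $\|\tilde Q\|_2\le1/(4e)$.

Bonami's inequality states that a polynomial $f$ of degree two in independent uniform signs has $\|f\|_j\le(j-1)\|f\|_2$ for $j\ge2$ ([17], Chapter 9). Hence

$$\mathbb E_{y\otimes y}\,e^{2\tilde Q}\le1+\sum_{j\ge1}\frac{j^j}{j!\,(2e)^j}\le2 .$$

The relative entropy of $\nu\otimes\nu$ with respect to $y\otimes y$ is $2K$. By Jensen's inequality,

$$\mathbb E_{\nu\otimes\nu}\,2\tilde Q\le2K+\ln\mathbb E_{y\otimes y}\,e^{2\tilde Q}\le2K+\ln2 .$$

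Together with (8) and (9), this proves the theorem. ∎

We now show that the bound has the right order for $k=2$. Place the points at $\beta,2\beta,\dots,n\beta$ on a line, and choose the fields so that $H(A)=D(A)$. The empty set and the singletons have cost zero, so $Z\ge n+1$. An optimal product distribution has $H(y)\le n\ln2$. As $\beta\to\infty$, its second largest probability of membership in $A$ therefore tends to zero. Hence

$$\liminf_{\beta\to\infty}\,(\ln Z-\Phi)\ge\ln\frac{n+1}2 .$$

The doubling assumption cannot be omitted. Let $n$ be even, let $h=0$, and let all distances between distinct points equal $\beta$. Then $H(A)=H^*+\beta(|A|-n/2)^2$, so $Z\ge\binom n{n/2}e^{-H^*}$. For a product distribution, $H(y)-H^*$ is at least $\beta$ times the sum of the variances of the coordinates. Thus $\Phi+H^*\to0$ as $\beta\to\infty$, and the error is linear in $n$.

## 5 Algorithms

In this section we turn Theorem 3 into algorithms. We first minimize $H$, then compute $\Phi$ by minimizing the cost of a larger instance, and finally remove the error in Theorem 3 by a random walk. The distances and fields are rational, and $L$ denotes the input length.

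Algorithm *refine-Max* keeps a number $E$ and a list of partitions. Fix an optimal partition $\sigma^*$ for the analysis. The invariant is that some $\tau$ in the list has $W(\tau,\sigma^*)\le E$. Initially $E=kD(X)+1$ and the list holds one arbitrary partition. Put $\varepsilon=\kappa^2/(700k)$. Each round sets $\eta=16k\varepsilon E$, performs the two steps below, and divides $E$ by two. The first step guesses the numbers of points in the cells of a net, as is customary in approximation schemes (see, e.g., [2]).

*Generation.* For each $\tau$ in the list, try all ways of choosing the following data for every color $a$:

- an integer $1\le m_a\le n$ and a point $o_a$;
- a count for each cell of an $(o_a,r_a,\varepsilon)$-net, where $r_a=E/m_a^2$.

Call $\sigma$ *admissible* if, for every $a$, it has the chosen number of points of color $a$ in each cell, and

$$\sum_{p\in R_a(\sigma,\tau)}\big(1+\lfloor d(p,o_a)/r_a\rfloor\big)\le2m_a .$$

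For admissible $\sigma$, the vectors $\bar z_a$ of the pair $(\sigma,\tau)$ are determined by the data. Since $D(z)-D(z-\bar z)=2D(z,\bar z)-D(\bar z)$, the function

$$H'(\sigma)=H(\sigma)-\frac12\sum_aD(z_a-\bar z_a)$$

agrees on admissible partitions with an explicit sum of terms that each depend on one point. Admissibility is described by $O(1)$ integer counters of value at most $2n$. So dynamic programming over the points finds an admissible minimizer of $H'$, if there is one, in polynomial time. These minimizers are the *candidates*.

*Pruning.* Discard the candidates whose cost exceeds that of the cheapest one by more than $\eta$. The new list is a maximal family of remaining candidates in which every two with the same part sizes have $W>16\eta/\kappa$.

**Theorem 4.** *For $0<\theta\le1$, algorithm refine-Max finds a partition of cost at most $H^*+\theta$ in time polynomial in $N$, $L$ and $\log(1/\theta)$.*

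*Proof.* Suppose that $W(\tau,\sigma^*)\le E$. Choose $m_a=\max\{1,|R_a(\sigma^*,\tau)|\}$, let $o_a$ be a median of $R_a(\sigma^*,\tau)$, and take the counts of $\sigma^*$. By (1), $\sigma^*$ is admissible. Let $\sigma$ be the candidate for these data.

Lemma 2 with $m=2m_a$ gives $|H-H'|\le\eta/2$ on admissible partitions. Hence $H(\sigma)\le H^*+\eta$. The partitions $\sigma$ and $\sigma^*$ have equal counts, so Lemma 2 with $m=4m_a$ gives $Q(\sigma,\sigma^*)\le\eta$. By (4), $W(\sigma,\sigma^*)\le3\eta/\kappa$.

It follows that $\sigma$ is not discarded, and that all remaining candidates lie in $\mathcal N_{2\eta}$. By Theorems 1 and 2, the new list has $N^{O(1)}$ members. By maximality it contains a partition $\tau'$ with the same part sizes as $\sigma$ and $\sigma^*$, and with $W(\tau',\sigma)\le16\eta/\kappa$.

Let $z,z'\in\{0,\pm1\}^X$ have sum zero and supports $U,U'$, where $|U|\ge|U'|$. By (1) and (2), $|D(z,z')|\le D(U)$. So $|D(z+z')|\le3(D(U)+D(U'))$. Apply this, color by color, to the pairs $(\tau',\sigma)$ and $(\sigma,\sigma^*)$. We obtain $Q(\tau',\sigma^*)\le15\eta/\kappa$. By (4),

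$$W(\tau',\sigma^*)\le19\eta/\kappa^2\le E/2 .$$

Thus the invariant is preserved. We stop after the first round with $\eta\le\theta$ and return its cheapest candidate. The number of rounds is $O(L+\log(1/\theta))$. ∎

Algorithm *mean-field* represents entropy by fields on copies of the points. The use of Gumbel perturbations on copies is taken from [9].

Let $\xi_1,\dots,\xi_k$ be independent, each the logarithm of a standard exponential variable, shifted to have mean zero. Let $y_p$ be a distribution on the colors. By the usual properties of exponential variables, $\min_a(\xi_a-\ln y_p(a))$ has mean zero, and the minimizing color has law $y_p$. So every random color $\alpha$ with law $y_p$ satisfies

$$\mathbb E\,\xi_\alpha\ge-S(y_p), \tag{10}$$

with equality for the minimizing color.

Cut the real line into $g$ intervals of equal probability for $\xi_a$, and let $i_a$ be the index of the interval that contains $\xi_a$. Let $c_i$ be a rational number within $1/g$ of the median of the distribution on the $i$-th interval. The tails of $\xi_a$ decay at least exponentially, so $\mathbb E|\xi_a-c_{i_a}|=O(\log g/g)$. Choose $g=O(n^2)$ so that this is at most $1/(kn)$.

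Replace every point $p$ by $t=g^k$ copies $(p,\mathbf i)$, where $\mathbf i\in\{1,\dots,g\}^k$. Copies of $p$ and $q$ are at distance $d(p,q)/t^2$. The field of $(p,\mathbf i)$ for color $a$ is $(h_p(a)+c_{i_a})/t$. The doubling constant and the spread are unchanged. The algorithm runs *refine-Max* on this instance with $\theta=1$, and returns the negative of the cost found.

**Theorem 5.** *Algorithm mean-field is deterministic and runs in time polynomial in $N$ and $L$. It computes $\Phi$ to within $2$, and hence $\ln Z$ to within $O(\log N)$.*

*Proof.* Given a partition of the copies, let $\alpha_p$ be the color of a uniformly random copy $(p,\mathbf i)$, and let $y_p$ be its law. The cost of the partition is $H(y)+\sum_p\mathbb E\,c_{i_{\alpha_p}}$. By (10) this is at least $H(y)-S(y)-1\ge-\Phi-1$.

Conversely, let $y$ attain $\Phi$. Color each copy $(p,\mathbf i)$ independently, with the law of the minimizing color for $y_p$ conditioned on $\mathbf i$. Copies of one point are at distance zero, so the expected cost is at most $H(y)-S(y)+1=-\Phi+1$. Theorems 3 and 4 complete the proof. ∎

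Sinclair and Jerrum [18] showed that, for a self-reducible problem, an estimate within a polynomial factor can be made arbitrarily accurate. We give their argument in the weighted form that we need.

Order the points, and consider the tree whose nodes are the colorings of initial segments of $X$. For a node $u$, let $Z(u)$ be the sum of $e^{-H}$ over the leaves below $u$. Fixing some colors only changes the fields of the other points and adds a constant to the cost. So Theorem 5 computes a number $w(u)$ with

$$Z(u)\le w(u)\le\Lambda Z(u),\qquad\Lambda=N^{O(1)}.$$

When fewer than two points remain we take $w(u)=Z(u)$. Give the edge from $u$ to its parent the weight $w(u)$. Algorithm *walk-it* starts at the root. At each step it stays where it is with probability $1/2$. Otherwise it follows an incident edge, chosen with probability proportional to its weight.

**Theorem 6.** *Fix $k$ and $\lambda$. For every rational instance with doubling constant $\lambda$, and every $0<\varepsilon<1$, algorithm walk-it can be used*

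*(a) to sample from a distribution within total variation distance $\varepsilon$ of $\mu$, in time polynomial in $N$, $L$ and $\log(1/\varepsilon)$; and*

*(b) to estimate $Z$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, in time polynomial in $N$, $L$ and $1/\varepsilon$.*

*Proof.* The stationary probability of a node is proportional to its weighted degree. The degrees sum to at most $2n\Lambda Z$. The leaves have total degree $Z$, and the root has degree at least $Z$. So the root and the set of leaves each have stationary probability at least $1/(2n\Lambda)$. Conditioned on the leaves, the stationary distribution is $\mu$.

Let $P$ be a set of nodes that does not contain the root. Each node of $P$ lies in the subtree of some $u\in P$ whose parent is outside $P$. That subtree has total degree at most $2n\Lambda w(u)$. Hence the total degree of $P$ is at most $2n\Lambda$ times the weight of the edges that leave $P$. One side of every cut avoids the root, so the walk has conductance $\phi\ge1/(4n\Lambda)$.

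A lazy reversible chain of conductance $\phi$, started at a state of stationary probability $p_0$, is within total variation distance $p_0^{-1/2}(1-\phi^2/2)^j$ of stationarity after $j$ steps [18]. So $O((n\Lambda)^2\log(n\Lambda/\varepsilon))$ steps reduce this distance to $\varepsilon/(100n\Lambda)$.

For (a), run $O(n\Lambda\log(2/\varepsilon))$ independent walks and return the first endpoint that is a leaf. If there is none, return any partition. For (b), note that $Z$ equals the degree of the root times the ratio of the stationary probabilities of the leaves and of the root. Both probabilities are estimated accurately enough by $O(n\Lambda/\varepsilon^2)$ independent walks.

The weights and the estimate are stored as logarithms. Polynomially many bits of each transition probability suffice. ∎

Theorem 6 also applies to rational points in a Euclidean space of fixed dimension. After scaling by $\beta$, round every distance up to a multiple of a rational $\gamma$, chosen smaller than $\varepsilon/(10n^2)$ and than every nonzero distance. The triangle inequality is preserved, the doubling constant is at most squared, and the spread is at most doubled. Every cost changes by at most $\varepsilon/10$.

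We now show that Theorem 6 extends neither to all metrics nor to the equal-size problem in doubling metrics.

**Theorem 7.** *Let $k=2$ and $h=0$. Unless NP = RP, no randomized polynomial time algorithm estimates $Z$ within a factor $2$ for arbitrary metrics. The same is true for metrics with doubling constant $2$ and unrestricted spread, if the sum is taken only over partitions into two parts of equal size.*

*Proof.* Take integer distances and multiply them by $2n$. All costs are then multiples of $2n$. The sum lies between its largest term and $2^n$ times that term, so an estimate within a factor $2$ determines the optimum. The first claim follows because metric Max-Cut is NP-hard [5].

For the second, take a graph on $\{1,\dots,n\}$, with $n$ even and adjacency matrix $(a_{ij})$. For $i\ne j$ put

$$d(i,j)=4^i+4^j-a_{ij}.$$

The triangle inequality holds. A set of at least two points with largest index $j$ has diameter at least $4^j$. Without $j$ it has diameter at most $4^j/2$, so the doubling constant is $2$. The weight of a bisection is $\frac n2\sum_i4^i$ minus the number of edges of the graph that it cuts. Maximizing it solves Minimum Bisection, which is NP-hard [6]. ∎

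## 6 Discussion

We showed that two-part cuts of a doubling metric, weighted exponentially by their value, can be approximately counted and sampled in polynomial time at every temperature. The same holds for any fixed number of parts when the spread is polynomial. For two parts and zero fields, the algorithm of [11] covers negative $\beta$, so both signs of $\beta$ are tractable on these metrics.

We also showed that the mean-field error is $O(\log N)$. The doubling property enters in two ways. It provides a profitable interchange (Lemma 1), and it lets a bounded number of counts describe the difference between two partitions (Lemma 4). Together these facts limit how many essentially different partitions can have appreciable probability.

Several questions remain. Our exponents are large, and it would be useful to have a practical sampler for points in the plane. We have not removed the spread for $k\ge3$, and we do not know a deterministic version of Theorem 6(b). Finally, the metric in Theorem 7 is not claimed to be Euclidean and has exponential spread. It therefore leaves open whether the equal-size partitions of [8] can be sampled in polynomial time, at every temperature, for points in the plane.
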